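# STABLE INSTANCES OF THE PLANT LOCATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of the simple plant location problem, with nonnegative profits and opening costs, is $\gamma$-stable if its optimal set of plants is unique and stays the same when each datum is multiplied by its own factor between $1$ and $\gamma$. We show that all $\sqrt2$-stable instances can be solved in polynomial time. Under the randomized Exponential Time Hypothesis, $\sqrt2$ cannot be replaced by any smaller constant. For proving optimality the threshold is $2$: the usual linear relaxation is exact on all $2$-stable instances, and, unless P = NP, no polynomially solvable relaxation is exact on all $\gamma$-stable instances when $\gamma<2$.

## 1. Introduction

Our graph terminology is standard. A *packing* of a graph is a set of pairwise nonadjacent vertices, and the *vertex packing problem* asks for a packing of maximum weight. The *M-graph* of a digraph has one vertex per arc. Two arcs are adjacent in it if they have the same head, or if the head of one is the tail of the other. We write $a_+=\max(a,0)$.

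In the *simple plant location problem* $(SPLP)$ we are given a set $I$ of plants, a set $J$ of clients, rational opening costs $q_i\ge0$ and rational profits $c_{ij}\ge0$. We look for a set $S\subseteq I$ maximizing
$$f(S)=\sum_{j\in J}\max_{i\in S}c_{ij}-\sum_{i\in S}q_i ,$$
where $f(\emptyset)=0$. As an integer program, this reads

**(P1)**
$$\max\ \sum_{i,j}c_{ij}x_{ij}-\sum_i q_iy_i$$
$$\text{s.t.}\quad \sum_i x_{ij}\le1\ \ (j\in J),\qquad 0\le x_{ij}\le y_i\le1\ \ (i\in I,\ j\in J),\qquad x,y\text{ integral.}$$

Dropping integrality gives the linear relaxation $(P1)^R$, whose feasible region we call $P$.

The problem is NP-hard. De Simone and Mannino [15] wrote it as a vertex packing problem on an M-graph and characterized the perfect M-graphs, for which a small linear program is exact. Baïou and Barahona [5] characterized the digraphs with an integral location polytope; see also [6]. These results recognize an easy instance by its graph. Here the graph is arbitrary, and we ask when the numbers make an instance easy.

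We use the notion of Bilu and Linial [9]. A *$\gamma$-perturbation* multiplies each $c_{ij}$ and each $q_i$ by its own factor in $[1,\gamma]$. An instance is *$\gamma$-stable* if one set $S$ is the unique maximizer of $f$ in every $\gamma$-perturbation. The assignment of the clients is allowed to change. An algorithm is *$\gamma$-robust* if, on every instance, it either returns an optimal set or correctly reports that the instance is not $\gamma$-stable. We determine two thresholds.

- **Finding the optimum.** The $\sqrt2$-stable instances are solvable in deterministic polynomial time (Theorem 3). For every $\gamma<\sqrt2$, no polynomial algorithm solves all $\gamma$-stable instances, under the randomized Exponential Time Hypothesis (Theorem 5).
- **Proving optimality.** The relaxation $(P1)^R$ is exact on $2$-stable instances, which gives a $2$-robust algorithm (Theorem 1). For every $\gamma<2$, there is no polynomial $\gamma$-robust algorithm unless P = NP (Theorem 4).

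These statements concern the profit form $(P1)$. Stability is not preserved when profits are rewritten as service costs, and we claim nothing for the cost form.

Relaxations are known to be exact on sufficiently stable instances of max-cut and multiway cut [21, 3]. For vertex packing, the degree and colouring bounds of [2] are unbounded on M-graphs. On general graphs, no constant gives a polynomial robust algorithm unless P = NP [3]. For metric cost minimization, the factor $2$ suffices for $k$-median clustering [3], and local search finds the optimum of facility location at the factor $3$ [22]. An exact threshold is known for $k$-center [7]. For Euclidean $k$-means, hardness is known for some constant above $1$ [16, 23]. We know of no earlier constant bound for $(P1)$.

Section 2 relates stability to vertex packing. Sections 3 and 4 contain the positive results, and Sections 5 and 6 the lower bounds.

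## 2. Stability and vertex packing

Given an instance, form a digraph on $\{o\}\cup I\cup J$. It has an arc $(o,i)$ of weight $q_i$ for every plant, and an arc $(i,j)$ of weight $c_{ij}$ whenever $c_{ij}>0$. Read the arc $(o,i)$ as "plant $i$ is closed". The packings of the M-graph then correspond to the solutions of $(P1)$ that use only pairs with positive profit. The weight of a packing exceeds the value of the solution by the constant $\sum_i q_i$.

A vertex packing instance is $\gamma$-stable if one packing is the unique optimum whenever the weights are multiplied by factors in $[1,\gamma]$. When this holds for the M-graph above, we call the location instance *strongly $\gamma$-stable*. Such an instance is $\gamma$-stable. Our algorithms for $(P1)$ need only stability, while our hard instances are strongly stable. Hence both notions have the same thresholds.

Suppose we pass from a solution $z$ to a solution $z'$. The *gain* is the profit of the new assignments plus the cost of the plants that are shut. The *loss* is the profit of the abandoned assignments plus the cost of the newly opened plants. The instance is strongly $\gamma$-stable, with optimum $z$, if and only if
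$$\gamma\cdot\text{gain}-\text{loss}<0\qquad\text{for every }z'\ne z. \tag{1}$$

## 3. When the linear relaxation is exact

Both proofs in this section turn local optimality into a dual solution, in the spirit of [14].

**Theorem 1.** *If an instance is $2$-stable with optimal set $S$, then in every optimal solution of $(P1)^R$ the vector $y$ is the incidence vector of $S$.*

**Proof.** Let $a_j\ge b_j$ be the two largest among the profits $c_{ij}$, $i\in S$, with missing values taken as $0$. Put $v_j=(a_j+b_j)/2$ and
$$r_i=\sum_j(c_{ij}-v_j)_+-q_i .$$
Double the profits of the plants outside $S$ and the costs of the plants in $S$. The set $S$ remains the unique optimum.

Adding a plant $i\notin S$ is unprofitable, so $q_i>\sum_j(2c_{ij}-a_j)_+$. Hence $r_i<0$. Removing a plant $i\in S$ is unprofitable, so $2q_i<\sum_{j:\,c_{ij}=a_j}(a_j-b_j)$. Hence $r_i>0$.

Every $(x,y)\in P$ has value at most $\sum_jv_j+\sum_ir_iy_i$. This bound is maximized only by the incidence vector of $S$, where it equals $f(S)$. ■

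The same constant works for all M-graphs, perfect or not.

**Theorem 2.** *If positive weights on an M-graph are $2$-stable, then the optimal packing is the unique optimum of the clique relaxation.*

**Proof.** Let $w$ be the weights and $F$ the optimal packing, viewed as a set of arcs. Let $v_i$ be the total weight of the arcs of $F$ incident with node $i$. We claim that
$$\sum_k(2w_{ik}-v_k)_+\le v_i\qquad\text{for every node }i. \tag{2}$$
We use only that $F$ stays optimal when the weights outside $F$ are doubled.

First suppose that no arc of $F$ enters $i$. The arcs of $F$ leaving $i$ contribute exactly $v_i$ to (2). Any other arc $(i,k)$ can replace the arcs of $F$ incident with $k$, so $2w_{ik}\le v_k$.

Now suppose that an arc of $F$ enters $i$, and let $K=\{k:2w_{ik}>v_k\}$. The arcs $(i,k)$, $k\in K$, can replace the arcs of $F$ incident with $K\cup\{i\}$. This gives (2).

Let $x$ satisfy the clique inequalities and put $y_i=1-\sum_kx_{ki}$. Then $y_i\ge0$ and $x_{ik}\le y_i$, so
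$$2\,w\cdot x\le\sum_kv_k(1-y_k)+\sum_iy_iv_i=2w(F).$$
Thus $F$ is optimal for the relaxation. By strictness, the argument still applies after a slight increase of the weights outside $F$. Hence every optimal $x$ vanishes outside $F$, and so is the incidence vector of $F$. ■

## 4. Solving the $\sqrt2$-stable instances

To go below $2$, we cut $P$ with inequalities that the stable optimum satisfies, although other integer solutions may violate them. Throughout this section $\rho=\sqrt2$ and $g=\rho-1$.

**Lemma 1.** *If $0\le x_i\le y_i\le1$ for $i=1,\dots,k$ and $\sum_ix_i\le1$, then*
$$\prod_i\frac{1-y_i}{1+gy_i}+\sum_i\frac{x_i}{\rho-gy_i}\le1. \tag{3}$$

**Proof.** The left side is convex in each $y_i$, so we may assume $y_i\in\{x_i,1\}$. If some $y_i=1$, the product vanishes and the sum is at most $\sum_ix_i$. So let $y=x$, and put
$$\alpha(t)=\frac{1-t}{1+gt},\qquad \beta(t)=\frac{t}{\rho-gt},\qquad \Phi(y)=\prod_i\alpha(y_i)+\sum_i\beta(y_i).$$
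The function $\alpha$ is nonnegative, decreasing and convex, and $\beta$ is convex. Hence $\Phi(ty)$ is convex in $t$. Since $\Phi(0)=1$, we may assume $\sum_iy_i=1$.

For $k=1$ we have $\Phi=1$. For $k=2$, use the identities
$$\alpha(t)=\beta(1-t),\qquad 1+\beta(t)=\rho\,\frac{1+gt}{\rho-gt},\qquad 1+\beta(1-t)=\rho\,\frac{\rho-gt}{1+gt}.$$
They give $\Phi(t,1-t)=(1+\beta(t))(1+\beta(1-t))-1=1$.

Let $k\ge3$, let $y_1,y_2$ be the two smallest entries, and put $s=y_1+y_2\le2/3$. It suffices to show that replacing them by the single entry $s$ does not decrease $\Phi$. The sum increases by
$$\frac{gy_1y_2}{\rho-gs}\Big(\frac1{\rho-gy_1}+\frac1{\rho-gy_2}\Big)\ \ge\ \frac{\rho g\,y_1y_2}{\rho-gs}.$$
On the other hand, $\alpha(y_1)\alpha(y_2)-\alpha(s)\le y_1y_2/(1+gs)$. Also $\alpha(t)\le e^{-\rho t}$, because $(\ln\alpha)'=-\rho/((1-t)(1+gt))\le-\rho$. So the product decreases by at most $e^{-\rho(1-s)}y_1y_2/(1+gs)$. It remains to check that
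$$e^{-\rho(1-s)}\,\frac{\rho-gs}{1+gs}\le\rho g .$$
The left side is increasing, as its logarithmic derivative is at least $\rho-2g>0$. At $s=2/3$ it is less than $0.56$, while $\rho g>0.58$. ■

For $z=(x,y)\in P$ and an integer solution $z'=(x',y')$, define
$$\Delta(z,z')=\sum_{i,j}c_{ij}\big[x_{ij}-(\rho-gy_i)x'_{ij}\big]-\sum_iq_i\big[\rho y_i-(1+gy_i)y'_i\big].$$
This function is affine in $z$. When $z$ is integral, the data
$$\hat c_{ij}=(\rho-gy_i)c_{ij},\qquad \hat q_i=(1+gy_i)q_i \tag{4}$$
form a $\sqrt2$-perturbation, and $\Delta(z,z')$ is the value of $z$ minus the value of $z'$ in that perturbation.

**Lemma 2.** *Given a rational $z\in P$, one can find in polynomial time an integer solution $z'$ with $\Delta(z,z')\le0$.*

**Proof.** Define $\hat c,\hat q$ by (4). We need a set of plants whose value for these data is at least $\sum c_{ij}x_{ij}-\rho\sum q_iy_i$. As in [1], we open the plants independently, with probabilities that are a nonlinear function of $y$. Plant $i$ is opened with probability $\rho y_i/(1+gy_i)$, and so stays closed with probability $(1-y_i)/(1+gy_i)$.

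The expected opening cost is exactly $\rho\sum_iq_iy_i$. By Lemma 1, the expected profit from client $j$ is
$$\int_0^\infty\Big(1-\prod_{i:\,\hat c_{ij}>t}\frac{1-y_i}{1+gy_i}\Big)dt\ \ge\ \int_0^\infty\sum_{i:\,\hat c_{ij}>t}\frac{x_{ij}}{\rho-gy_i}\,dt\ =\ \sum_ic_{ij}x_{ij}.$$
So the expected value is large enough. It can be computed exactly in $\mathbb Q(\sqrt2)$, also after some plants have been fixed. We fix the plants one at a time without decreasing it. ■

We now combine the rounding with the ellipsoid method, following the round-or-cut scheme of [12]. We need the following result [18, Theorem 6.4.1]. Let a nonempty polyhedron in $\mathbb R^N$ be defined by inequalities of encoding length at most $\lambda$, and be given by a separation oracle. Then one of its points can be found in oracle time polynomial in $N$ and $\lambda$.

**Theorem 3.** *There is a deterministic polynomial-time algorithm that returns the optimal set of every $\sqrt2$-stable instance of the $(SPLP)$.*

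**Proof.** Scale the data to integers, and let $W\ge1$ bound their sum. Let $z^*=(x^*,y^*)$ be optimal. By stability, $\Delta(z^*,z')>0$ for every integer solution $z'$ with $y'\ne y^*$. This number has the form $a+b\sqrt2$, with integers $a,b$ and $|a|+|b|\le W$. Since $|a^2-2b^2|\ge1$, it is at least $\mu=1/(2W)$.

Round the coefficients of $\Delta(\cdot,z')$, by a fixed rule, to rationals of polynomial length. Do this so that the resulting function $\tilde\Delta(\cdot,z')$ is within $\mu/3$ of $\Delta(\cdot,z')$ on $P$. The polytope
$$Q=\{z\in P:\ \tilde\Delta(z,z')\ge\mu/2\text{ for all integer solutions }z'\text{ with }y'\ne y^*\}$$
contains $z^*$.

Run the ellipsoid method for the number of steps that suffices for $Q$, and answer a query $z$ as follows.

- If $z\notin P$, return a violated constraint of $P$.
- If $z\in P$, compute $z'$ by Lemma 2, record $y'$, and return the inequality $\tilde\Delta(\cdot,z')\ge\mu/2$, which $z$ violates.

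If the method ends with a point of $P$, round that point too and record the result. Output the best recorded set.

Suppose that $y^*$ is not recorded during the run. Then every answer was a correct answer for $Q$, so the method ends with a point $z\in Q$. Its rounding $z'$ satisfies $\tilde\Delta(z,z')\le\mu/3$, which forces $y'=y^*$. Thus $y^*$ is always recorded. ■

## 5. Transforming a labelling game into the $(SPLP)$

One construction gives both lower bounds.

A *game* is a bipartite multigraph without isolated nodes, together with the following data: a set $\Lambda_t$ of labels for each left node $t$, an alphabet $\Sigma$ for the right nodes, and a map $\pi_e:\Lambda_t\to\Sigma$ for each edge $e$ at $t$. An edge $e$ with ends $t,s$ is *satisfied* by a label $\tau_t$ and a symbol $\sigma_s$ if $\pi_e(\tau_t)=\sigma_s$. A *solution* is a labelling of all nodes that satisfies every edge. Probabilities refer to a uniformly random edge $e$ and its ends $t,s$.

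A game may come with a *distinguished* solution $(\tau^*,\sigma^*)$. The labels $\tau^*_t$ are then *true*, and the others are *false*. Without a distinguished solution, all labels are false. The game is

- *$\delta$-mixing* if $\operatorname{Var}(\mathbb E[G(t)\mid s])\le\delta\,\mathbb E[G(t)^2]$ for every real function $G$;
- *$\delta$-sound* if at most a fraction $\delta$ of the edges is satisfied whenever each left node gets one false label or none, and each right node gets a symbol;
- *$\delta$-smooth* if, for each $t$ and each false $\tau\in\Lambda_t$, at most a fraction $\delta$ of the edges at $t$ have $\pi_e(\tau)=\pi_e(\tau_t^*)$.

Fix a rational $\gamma\ge1$ and an integer $L\ge6$. Set
$$\theta=\frac{1-1/L}{\gamma},\qquad K_\ell=L^{3\ell},\qquad R_\ell=L^{3\ell+2},\qquad \delta=L^{-3L-3}.$$
For $\ell=1,\dots,L$, let $\mathcal H_\ell$ be a family of maps $\Sigma\to\{1,\dots,R_\ell\}$ in which any two distinct symbols collide with probability at most $1/R_\ell$. Explicit families of size polynomial in $|\Sigma|$ exist [13].

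The location instance is as follows.

- **Clients.** A *district* is a tuple $D=(\ell,s,H,r)$, where $1\le\ell\le L$, $s$ is a right node, $H\in\mathcal H_\ell$ and $1\le r\le R_\ell$. Its mass is $\omega_D=\Pr[s]/(L|\mathcal H_\ell|)$. It has one client $(D,e)$ for each edge $e$ at $s$, and these clients share its mass equally.
- **Local plants.** Each district $D$ has a plant of cost $\theta\omega_D$. Its profit from a client of $D$ is the mass of that client.
- **Hubs.** Each pair $(t,\tau)$ with $\tau\in\Lambda_t$ is a plant of cost $(5/L)\Pr[t]$. It *covers* the client $(D,e)$ if $t$ is the left end of $e$ and $H(\pi_e(\tau))=r$. Its profit from a covered client is $\theta$ times the mass of that client.

All other profits are zero. For fixed $\gamma$ and $L$ the construction takes polynomial time, and it does not use the distinguished solution.

Let $S_0$ be the set of all local plants. Given a solution $(\tau^*,\sigma^*)$ of the game, call a district *marked* if $r=H(\sigma_s^*)$. The marked districts have total mass $1$. The hubs $(t,\tau_t^*)$ cover each client of a marked district once, and cover no other client. Let $S_1$ consist of these hubs and the local plants of the unmarked districts. Then
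$$f(S_1)-f(S_0)=2\theta-1-5/L. \tag{5}$$

For a set $B$ of hubs, let $B_t$ be its set of labels at $t$, and put $b=\mathbb E|B_t|$. Let $\varphi_D$ be the fraction of the clients of $D$ that $B$ covers. The true hubs fill districts at all $L$ levels at once. The next lemma shows that false hubs can do so efficiently at only about one level.

**Lemma 3.** *If the game is $\delta$-mixing and $\delta$-sound, then every set $B$ of false hubs satisfies*
$$\sum_D\omega_D\,(\varphi_D-1/L)_+\le 3b/L .$$

**Proof.** Fix a level $\ell$. Call $t$ *light* if $|B_t|\le K_\ell$, and *heavy* otherwise. For a district of this level, let $\varphi'_D$ and $\varphi''_D$ be the fractions covered from light and from heavy nodes. Then
$$(\varphi_D-1/L)_+\le \tfrac L4(\varphi_D')^2+\varphi''_D .$$

*Heavy nodes.* For a given edge at $t$ and a given $H$, the labels of $B_t$ produce at most $\min(|B_t|,R_\ell)$ values of $r$. There is at most one level with $K_\ell<|B_t|\le K_{\ell+1}$. At every other level at which $t$ is heavy, $R_\ell\le|B_t|/L$. So these minima add up to at most $2|B_t|$ over the levels at which $t$ is heavy. Hence $\sum_D\omega_D\varphi''_D\le2b/L$.

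*Light nodes.* Write $K=K_\ell$ and $R=R_\ell$, and delete the labels at heavy nodes. For $a\in\Sigma$ put
$$n(s,a)=\mathbb E\big[\,|\{\tau\in B_t:\pi_e(\tau)=a\}|\ \big|\ s\big],\qquad N(s)=\sum_an(s,a),\qquad m(s)=\max_an(s,a).$$
We have $m\le N\le K$ and $\mathbb EN\le b$. Mixing gives $\operatorname{Var}N\le\delta Kb$. The remaining labels split into $K$ partial labellings, so soundness gives $\mathbb Em\le K\delta$. Where $N>2b$ we have $m\le N\le2(N-\mathbb EN)$. Therefore
$$\mathbb E[Nm]\le2b\,\mathbb Em+4\operatorname{Var}N\le6\delta Kb .$$
Since $\varphi'_D\le\sum_{a:\,H(a)=r}n(s,a)$, the collision property yields
$$\mathbb E_{s,H}\sum_r(\varphi_D')^2\ \le\ \mathbb E[Nm]+\frac{\mathbb E[N^2]}{R}\ \le\ Kb\Big(6\delta+\frac1R\Big)\ \le\ \frac{2b}{L^2}.$$
Multiplying by $L/4$ and averaging over the levels, the light nodes contribute at most $b/(2L)$. ■

**Lemma 4.** *Let the game be $\delta$-mixing and $\delta$-sound.*

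*(i) If it has no distinguished solution, then the instance is strongly $\gamma$-stable with optimal set $S_0$.*

*(ii) If it has a distinguished solution and is $\delta$-smooth, and if $2\theta-\gamma>5\gamma/L$, then the instance is strongly $\gamma$-stable with optimal set $S_1$.*

**Proof.** We prove (ii). The proof of (i) is the same, with no true hubs and no marked districts.

In $S_1$ each client has exactly one plant of positive profit. Let $z$ be the solution that uses these pairs, and take any other solution $z'$. Let $B$ be the set of false hubs open in $z'$. Let $a$ be the probability that the true hub at $t$ is closed in $z'$. We bound $\gamma\cdot\text{gain}-\text{loss}$ in three parts.

*Hubs.* Their opening costs contribute $(5/L)(\gamma a-b)$.

*An unmarked district $D$.* If its local plant stays open, a client that changes contributes at most $\gamma\theta-1<0$ times its mass. If the plant is closed, the district contributes at most
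$$\omega_D(\gamma\theta-1+\gamma\theta\varphi_D)\le\omega_D(\varphi_D-1/L).$$
By Lemma 3, the unmarked districts contribute at most $3b/L$ in total.

*A marked district $D$.* Put $\kappa=2\theta-\gamma$, so that $0<\kappa\le\theta$. Let $a_D$ be the fraction of the clients of $D$ whose true hub is closed. If the local plant is opened, each client contributes at most $\gamma-\theta$ times its mass. The district then contributes at most $(\gamma-2\theta)\omega_D=-\kappa\omega_D$. If the plant stays closed, the district contributes at most $\omega_D(\varphi_D-\theta a_D)$. In both cases the contribution is at most $\omega_D(\varphi_D-\kappa a_D)$.

Over the marked districts, $\sum\omega_Da_D=a$. Smoothness and the collision property give $\sum\omega_D\varphi_D\le b(\delta+1/R_1)\le b/L$.

Altogether,
$$\gamma\cdot\text{gain}-\text{loss}\ \le\ -\frac bL-\Big(\kappa-\frac{5\gamma}L\Big)a .$$
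This is negative unless $a=b=0$. If $a=b=0$, the open hubs are unchanged, and every district in which $z'$ differs from $z$ contributes a negative amount. So (1) holds. ■

Since $\theta$ is close to $1/\gamma$, the two thresholds can now be read off. The difference (5) can be made positive when $2/\gamma>1$. The condition in Lemma 4(ii) can be met when $2/\gamma>\gamma$.

## 6. When stable instances are hard

We begin with robust algorithms. By the PCP theorem [4] and parallel repetition [24], the following holds for every $\delta>0$. It is NP-hard to distinguish games that have a solution from games in which no labelling satisfies more than a fraction $\delta$ of the edges.

**Theorem 4.** *Let $1\le\gamma<2$. Given an instance and a set $S_0$ of plants, it is NP-hard to distinguish the case where $S_0$ is not optimal from the case where the instance is strongly $\gamma$-stable with optimal set $S_0$. Hence, unless P = NP, there is no polynomial $\gamma$-robust algorithm, and no polynomially solvable relaxation has the exact optimal value on all $\gamma$-stable instances.*

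**Proof.** By increasing $\gamma$ we may assume that it is rational. Choose $L$ so that (5) is positive, and take a game as above for the resulting $\delta$.

We first make the game $\delta$-mixing. Let $M=1/\delta$. A new edge is a sequence $(e_1,\dots,e_M)$ of old edges together with an index $h\le M$. Its left end is the tuple $(t_1,\dots,t_M)$ of their left ends, and its right end is that of $e_h$. A label is a tuple of labels, and the edge applies $\pi_{e_h}$ to the $h$-th entry.

A solution of the old game gives a solution of the new one. Soundness is preserved, because fixing $h$ and the other $M-1$ edges leaves a labelling of the old game. For any $G$, the functions $\mathbb E[G\mid t_h]-\mathbb EG$ are projections of $G$ onto orthogonal subspaces. Thus
$$\operatorname{Var}(\mathbb E[G\mid s])\le\frac1M\sum_h\operatorname{Var}(\mathbb E[G\mid t_h])\le\delta\operatorname{Var}G .$$

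Now build the instance of Section 5. If the game has a solution, $S_0$ is not optimal by (5). Otherwise Lemma 4(i) applies. A robust algorithm returns $S_0$ exactly in the second case. Likewise, a relaxation that is exact on $\gamma$-stable instances has value $f(S_0)$ exactly in the second case. ■

To show that a stable optimum can be hard to *find*, we need a sound and smooth game with a hidden solution. We rely on the following published results.

(a) If satisfiability of 3-CNF formulas with at most one satisfying assignment can be decided in randomized time $O(2^{\varepsilon n})$ for every $\varepsilon>0$, then so can 3-SAT [11]. Here $n$ is the number of variables. The *randomized Exponential Time Hypothesis* states that 3-SAT has no such algorithms.

(b) For each $\varepsilon>0$ there is a constant $C$ with the following property [20]. A 3-CNF formula can be rewritten, in time $2^{\varepsilon n}n^{O(1)}$, as an equivalent disjunction of at most $2^{\varepsilon n}$ 3-CNF formulas on the same variables, each with at most $Cn$ clauses.

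(c) If a map $h$ between finite abelian groups violates $h(u)+h(v)=h(u+v)$ for a fraction $\varepsilon$ of the pairs, then it differs from some homomorphism on at most a fraction $6\varepsilon$ of the points [10; 17, Chapter 2].

Let $\mathbb F$ be the field with a prime number $p$ of elements. The next lemma is the Hadamard test of [4] with vector entries, an idea taken from [19].

**Lemma 5.** *Let a 3-CNF formula have $n=kd$ variables and at most $Cn$ clauses. There is a space $V=\mathbb F^K$, with $K$ depending only on $C$ and $k$, and a test on linear maps $\Pi:V\to\mathbb F^d$, with the following properties.*

*The test reads $\Pi$ at eight points, uses a number of random field elements depending only on $C$ and $k$, and runs in polynomial time. The satisfying assignments correspond bijectively to certain maps, called genuine, which always pass. Every other linear map passes with probability at most $3/p$.*

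**Proof.** Split the variables into blocks $z_1,\dots,z_k\in\mathbb F^d$, and let $z_0$ be the all-ones vector. Each clause says that a product of three affine functions vanishes. So does each condition $\zeta(1-\zeta)=0$ on a variable $\zeta$.

Arrange these equations in $\lceil(C+1)k\rceil$ batches of size $d$, padding with trivial equations. Writing $\circ$ for the coordinatewise product, batch $e$ reads $U_{e1}\circ U_{e2}\circ U_{e3}=0$. Each factor has the form $U_r=\sum_{i=0}^kA_{ri}z_i$, with known $d\times d$ matrices $A_{ri}$.

A *table* consists of vectors $z_i$, $Z_{rii'}$ and $Y_{rr'r''}$ in $\mathbb F^d$, one for each choice of the indices. Let $K$ be their number. We identify a table with the linear map that sends a vector of $K$ coefficients to the corresponding combination of its entries. In a table, put $U_r=\sum_iZ_{rii}$. The table is genuine if, for all indices,
$$z_0=\mathbf 1,\qquad Z_{rii'}=A_{ri}z_{i'},\qquad Y_{rr'r''}=U_r\circ U_{r'}\circ U_{r''},\qquad Y_{e1,e2,e3}=0 .$$
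Genuine tables correspond bijectively to satisfying assignments.

The test checks that $z_0=\mathbf 1$. With independent uniform coefficients, it also checks that
$$\Big(\sum\lambda_{ri}A_{ri}\Big)\Big(\sum\mu_{i'}z_{i'}\Big)=\sum\lambda_{ri}\mu_{i'}Z_{rii'},\qquad \sum\xi_eY_{e1,e2,e3}=0,$$
$$\Big(\sum\nu_rU_r\Big)\circ\Big(\sum\nu'_rU_r\Big)\circ\Big(\sum\nu''_rU_r\Big)=\sum\nu_r\nu'_{r'}\nu''_{r''}Y_{rr'r''}.$$
This reads eight linear combinations of the entries. A table that is not genuine either has $z_0\ne\mathbf 1$, or violates one of these equations as a polynomial identity of degree at most $3$. By the Schwartz–Zippel lemma, it passes with probability at most $3/p$. ■

We turn the test into a game. A left node is a tuple $t=(w,r_1,\dots,r_5)$, where $w$ is a random choice of the test and $r_1,\dots,r_5\in V$. Let $V_t$ be the span of the eight points read under $w$ and of $r_1,\dots,r_5$. The labels of $t$ are the linear maps $\tau:V_t\to\mathbb F^d$ that pass the test under $w$.

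The right nodes are the points of $V$, and $\Sigma=\mathbb F^d$. There is one edge at $t$ for each list of $13$ coefficients whose last five are not all zero. Its right end $s$ is the corresponding combination of the $13$ generators of $V_t$, and $\pi_e(\tau)=\tau(s)$.

Suppose the formula has at most one satisfying assignment. If it has one, the restrictions of the genuine map form the distinguished solution.

**Lemma 6.** *This game is $\delta$-mixing and $\delta$-sound, and it is $\delta$-smooth if it has a distinguished solution, provided that $p$ is large enough in terms of $\delta$ alone.*

**Proof.** Two distinct linear maps on $V_t$ agree on at most a fraction $1/p$ of its points. So the game is $(2/p)$-smooth.

For mixing, take two independent edges at a random $t$, with right ends $s,s'$. Given the two coefficient lists, each of $s,s'$ is uniform on $V$. They are independent unless the last five coefficients of the two lists are proportional, which has probability at most $1/p$. Hence every $F$ of mean zero satisfies
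$$\mathbb E\big(\mathbb E[F(s)\mid t]\big)^2=\mathbb E[F(s)F(s')]\le\mathbb E[F^2]/p.$$
Passing to the adjoint operator shows that the game is $(1/p)$-mixing.

For soundness we decode after conditioning on one point, as in [8]. Fix false labels $\tau_t$ for some left nodes, and symbols $\sigma_s$ for the right nodes. Choose $t$ at random, and choose $s,u,v,u',v'$ independently and uniformly in $V_t$ by means of random coefficients. Let $\mathcal E$ be the event that $t$ is labelled and $\tau_t(s)=\sigma_s$. The fraction of satisfied edges is at most $\Pr[\mathcal E]+1/p$. It suffices to show that $\Pr[\mathcal E]=O(p^{-1/2})$, with an absolute constant.

With probability at least $1-2/p$, the $5\times5$ matrix of coefficients of $r_1,\dots,r_5$ is nonsingular. Conditionally on this, the five points are uniform on $V$, and independent of each other and of $w$.

Let $F:V^3\to[0,1]$, and let $\bar F(s)$ be the average of $F(s,\cdot,\cdot)$ over $V^2$. Since $\mathcal E$ depends only on $(t,s)$, the Cauchy–Schwarz inequality gives
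$$\big|\mathbb E\big[1_{\mathcal E}\,(F(s,u,v)-\bar F(s))\big]\big|^2\le\mathbb E\big[(F(s,u,v)-\bar F(s))(F(s,u',v')-\bar F(s))\big]\le\frac2p. \tag{6}$$

Let $t'$ be a conditionally independent copy of $t$ given $(s,u)$. For each $\lambda\in\mathbb F$, the substitution $s\mapsto s+\lambda u$ preserves the law of $(t,t',s,u)$. If $\tau_t(u)\ne\tau_{t'}(u)$, the two labels agree at $s+\lambda u$ for at most one $\lambda$. So the probability that both nodes are labelled, and that their labels agree at $s$ but not at $u$, is at most $1/p$.

Let $h_s(u)$ be a most likely value of $\tau_t(u)$ given $s$, $u$ and $\mathcal E$, chosen arbitrarily if this condition has probability zero. Put
$$\eta(s,u)=\Pr[\mathcal E,\ \tau_t(u)\ne h_s(u)\mid s,u].$$
Given $(s,u)$, the probability that $t$ and $t'$ both satisfy $\mathcal E$ and disagree at $u$ is at least $\Pr[\mathcal E\mid s,u]\,\eta\ge\eta^2$. Thus $\mathbb E\eta^2\le1/p$, and so
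$$\Pr[\mathcal E,\ \tau_t(u)\ne h_s(u)]\le p^{-1/2}. \tag{7}$$

The same bound holds with $v$ or $u+v$ in place of $u$. As $\tau_t$ is linear,
$$\Pr[\mathcal E,\ h_s(u)+h_s(v)\ne h_s(u+v)]\le3p^{-1/2}.$$
Let $\varepsilon(s)$ be the fraction of the pairs in $V^2$ on which $h_s$ is not additive. By (6), $\mathbb E[1_{\mathcal E}\,\varepsilon(s)]=O(p^{-1/2})$.

By (c), there is a homomorphism $\Pi_s:V\to\mathbb F^d$ that differs from $h_s$ on at most a fraction $6\varepsilon(s)$ of $V$. It is linear because $p$ is prime. Using (6) again, and then (7), we obtain
$$\Pr[\mathcal E,\ \tau_t(u)\ne\Pi_s(u)]=O(p^{-1/2}).$$
Distinct linear maps on $V_t$ differ on at least half of its points. Hence
$$\Pr[\mathcal E,\ \tau_t\ne\Pi_s|_{V_t}]=O(p^{-1/2}).$$

Finally, suppose that $\tau_t=\Pi_s|_{V_t}$. Then $\Pi_s$ passes the test under $w$, and it is not genuine, because $\tau_t$ is false. By Lemma 5 and the near independence of $w$ and $s$, this has probability at most $3/p+2/p$. ■

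We can now show that the constant in Theorem 3 is best possible.

**Theorem 5.** *Assume the randomized Exponential Time Hypothesis, and let $1\le\gamma<\sqrt2$. Then no polynomial-time algorithm, deterministic or randomized with bounded error, finds the optimal set of every strongly $\gamma$-stable instance of the $(SPLP)$.*

**Proof.** Suppose that such an algorithm exists. By increasing $\gamma$ we may assume that it is rational. Since $2/\gamma>\gamma$, we can fix $L$ with $2\theta-\gamma>5\gamma/L$. This fixes $\delta$, and then a prime $p$ by Lemma 6. These constants depend only on $\gamma$.

Let $\varepsilon>0$, and take a 3-CNF formula with at most one satisfying assignment. By (b), it is a disjunction of at most $2^{\varepsilon n}$ formulas with $O(n)$ clauses. Each of these has at most one satisfying assignment.

Let $k$ be a constant, to be chosen below. Make $n$ divisible by $k$ by adding variables fixed by unit clauses. For each formula of the disjunction, build the game of Lemma 6 and the location instance of Section 5. The game has a bounded number of nodes and edges, and at most $p^{13n/k}$ labels at a node. So the instance can be built in time $2^{O(n/k)}n^{O(1)}$, where the constant in the first exponent depends only on $\gamma$.

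Run the algorithm up to its time bound. Accept if its output contains exactly one hub at each left node and their labels extend to a solution of the game.

If the formula is satisfiable, then by Lemma 4(ii) the instance is strongly $\gamma$-stable with optimal set $S_1$. So we accept whenever the algorithm succeeds. If the formula is unsatisfiable, the game has no solution by soundness, and we never accept.

For $k$ large enough, the total time is $2^{2\varepsilon n}n^{O(1)}$. As $\varepsilon$ is arbitrary, (a) now contradicts the hypothesis. ■
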